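\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\acy}{\operatorname{acy}}
\newcommand{\tr}{\operatorname{tr}}

\title{What Can a Shared Encoder Retrieve?\\
An Ordering Theory of Shared and Dual Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dense retriever embeds queries and documents either with one shared map or with two different maps. We study the ranking quality lost by sharing, for encoders of arbitrary architecture and for metrics such as NDCG@10. We call relevance intransitive when it comes in blocks whose queries match the block's documents but do not resemble one another, and likewise for the documents. For every such distribution, and in every dimension subpolynomial in the corpus size $N$, we prove that a shared encoder is equivalent to a dual encoder that may only retrieve upward along one ordering of the items. When dual retrieval is perfect, the best shared quality therefore converges to the maximum acyclic fraction of the relevance distribution. This can happen with a ten-dimensional dual encoder, while any fixed improvement by a shared encoder needs dimension $N^{\Omega(1)}$. Over all distributions, the worst-case loss from sharing is asymptotically equal to the Bayes error of telling a query from a document. Half of the quality can be lost even when the two views are conditionally i.i.d.\ and the dual encoder has a constant margin, a case in which the operator-level approximation gap is zero. The main tool is a new geometric theorem: every dense bipartite graph has polynomial dot-product dimension.
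\end{abstract}

\section{Introduction}

A dense retriever scores a query $x$ against a document $y$ by an inner product. A \emph{dual} encoder uses $\ip{f(x)}{g(y)}$, and a \emph{shared} encoder uses $\ip{F(x)}{F(y)}$. Sun, Yuan, Huang, and Han \cite{sun} asked when the second map is needed. For linear projections of frozen embeddings, they computed the approximation gap between the two families and a local boundary for their Frobenius risks. In their analysis, sharing suffers from the skew and negative parts of a relevance moment, and it has no approximation cost for matched views. They name ranking metrics as a direction for future work.

We take up the approximation question for ranking metrics, and we allow every measurable encoder. The governing quantity turns out to be combinatorial. Each item $x$ has a threshold $\tau(x)$ that a document must exceed to appear near the top of its list. Suppose that the score is symmetric and that $x$ retrieves $y$. Then either $\tau(x)<\tau(y)$, or $y$ also retrieves $x$. Pairs of the first kind form an acyclic relation. We show that a shared encoder can copy any dual encoder along such a relation. We also show that, under intransitive relevance, positive semidefiniteness makes pairs of the second kind negligible until the dimension is polynomial in $N$.

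The paper makes four contributions. (i) We simulate any dual encoder by a shared one along any ordering with finitely many levels (Theorem~\ref{thm:sim}). (ii) We prove a polynomial dimension bound for all dense bipartite dot-product graphs (Theorem~\ref{thm:geom}). (iii) We combine the two to characterize the best shared encoder on each intransitive distribution (Theorem~\ref{thm:main}), which is our main result. (iv) We derive the exact limiting quality for bilinear and memoryless relevance models, and the exact worst-case price of sharing (Corollaries~\ref{cor:bilinear}--\ref{cor:memoryless}).

\paragraph{Related Work.}
Dong et al.\ \cite{dong} compare the two architectures empirically. The closest separation is due to Neyshabur et al.\ \cite{hash}: a two-block similarity pattern on $n$ items has asymmetric binary codes of length $2\log_2n$, but its symmetric codes need length $n/2$. For real vectors, $K_{n,n}$ has linear sphericity and dot-product dimension \cite{rrs,fstz}. Bilu and Linial \cite{bilu} bound the sphericity of dense regular graphs in terms of the second eigenvalue. These results concern exact representation of a prescribed graph with a single threshold. A retriever may choose which positives to lose and may use a different threshold for each query, so we need a bound for all dense subgraphs, without a spectral hypothesis. In the other direction, Karthik and Manurangsi \cite{km} use codes to build bipartite graphs with $n^{2-o(1)}$ edges in dimension $n^{o(1)}$. Recent bounds on retrieval dimension \cite{weller,bangachev,agarwal} allow separate query and document vectors, and so do not measure the cost of sharing.

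\section{Encoder geometry and simulation}\label{sec:setup}

Items lie in a standard Borel space $\Omega$, and all maps and sets are measurable. A query and its positive document $(X,Y)$ have law $P$, with marginals $\mu_q$ and $\mu_d$. The corpus consists of $Y$ and $N$ independent negatives drawn from $\mu_d$. Let $R$ be the rank of $Y$ under a given score, with ties broken uniformly at random. The \emph{quality} of the score is $\E\,w(R)$, where $w$ is nonincreasing, $w(1)=1$, and $w(j)=0$ for $j$ above a cutoff $K<N$. This covers Recall@$K$, MRR@$K$, and NDCG@$K$. In limits $N\to\infty$, the function $w$ is fixed. Logarithms are natural.

We compare three optimal values:
\begin{align*}
Q_d(r)&=\sup_{f,g:\Omega\to\R^r}\E\,w(R_{f,g}),\qquad
Q_s(D)=\sup_{F:\Omega\to\R^D}\E\,w(R_{F,F}),\\
Q_o(r)&=\sup_{f,g:\Omega\to\R^r}\ \sup_{\ell:\Omega\to\R}
\E\bigl[w(R_{f,g})\,\one\{\ell(X)<\ell(Y)\}\bigr].
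\end{align*}
Encoders may depend on $P$ and $N$, but not on the sampled corpus. The shared class contains cosine scoring and every shared head on every frozen embedding. The \emph{ordered} value $Q_o$ credits a dual encoder only when the positive lies above the query in the ordering $\ell$. It is at most the \emph{maximum acyclic fraction}
\[
\acy(P)=\sup_{\ell:\Omega\to\R}P\{\ell(X)<\ell(Y)\}.
\]
If $X\ne Y$ almost surely, comparing an injective $\ell$ with $-\ell$ gives $\acy(P)\ge1/2$. Equality holds when $(X,Y)$ is exchangeable. Finally, let
\[
\beta(P)=\tfrac12\bigl(1-\operatorname{TV}(\mu_q,\mu_d)\bigr)
\]
be the Bayes error of classifying an item as a query or a document under equal priors. We begin with what sharing can always achieve.

\begin{theorem}[Shared simulation]\label{thm:sim}
Let $P$ be any law.
\begin{enumerate}
\item[(a)] For all $f,g:\Omega\to\R^r$ and $\ell:\Omega\to\{1,\dots,L\}$,
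\[
Q_s\bigl(L(2r+1)\bigr)\ge\E\bigl[w(R_{f,g})\,\one\{\ell(X)<\ell(Y)\}\bigr].
\]
If $\mu_d$ has no atoms, cosine scoring comes within $\varepsilon$ of the right side using $O(L^3\log(N/\varepsilon))$ further coordinates.
\item[(b)] If $X\ne Y$ almost surely and $L$ is even, then
\[
Q_s\bigl(L(2r+1)\bigr)\ge\max\bigl\{\tfrac12Q_d(r),\ Q_d(r)-\beta(P)\bigr\}-\frac1L.
\]
\end{enumerate}
\end{theorem}

\paragraph{Retrieval interpretation.}
The shared encoder in part (a) lists first all documents whose level is above that of the query, in exactly the dual encoder's order. Part (b) chooses levels at random, after placing document-like items above query-like items. Role prefixes such as those of E5 \cite{e5} make $\beta(P)=0$, so the loss vanishes in that case. Appendix~\ref{app:sim} contains the proof. The next section asks whether a shared encoder can do better than this construction.

\section{The ordering boundary}\label{sec:boundary}

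Fix a shared score $s(x,y)=\ip{F(x)}{F(y)}$ and $0<t<1$, and define
\begin{equation}\label{eq:tau}
\tau(x)=\inf\bigl\{z:\mu_d\{y:s(x,y)>z\}\le t\bigr\}.
\end{equation}
Then $\mu_d\{s(x,\cdot)>\tau(x)\}\le t\le\mu_d\{s(x,\cdot)\ge\tau(x)\}$. If $s(X,Y)\le\tau(X)$, the number $B$ of negatives scoring at least as high as $Y$ is binomial with success probability at least $t$. The positive then reaches the top $K$ with probability at most $\E[K/(B+1)]\le K/(Nt)$. Hence
\begin{equation}\label{eq:cut}
\E\,w(R)\le\E\bigl[w(R)\,\one\{s(X,Y)>\tau(X)\}\bigr]+\frac K{Nt}.
\end{equation}
Call $(x,y)$ \emph{mutual} if $s(x,y)>\max\{\tau(x),\tau(y)\}$. Every pair counted on the right of \eqref{eq:cut} is mutual or satisfies $\tau(X)<\tau(Y)$. It remains to bound the mass of mutual pairs.

\subsection{Dense bipartite patterns need polynomial dimension}

A finite indexed family of vectors is \emph{separated} if $\ip xy<1$ for any two members with distinct indices. Norms are unrestricted.

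\begin{theorem}[Cross pairs of separated families]\label{thm:geom}
Let $D\ge100$ and $k\ge8$ be integers. Any two separated families $A,B$ in $\R^D$ satisfy
\[
\#\{(a,b)\in A\times B:\ip ab\ge1\}\le\frac{1040}k|A||B|+2D^{14k}\bigl(|A|+|B|\bigr).
\]
\end{theorem}

The dot-product dimension of a graph is the least dimension in which adjacency can be represented as $\ip xy\ge1$. Taking $k=\lceil2080/\varepsilon\rceil$ shows that every bipartite graph with $n+n$ vertices and at least $\varepsilon n^2$ edges has dot-product dimension at least $n^{c\varepsilon}$, for an absolute $c>0$ and all $n\ge n_0(\varepsilon)$.

The proof, in Appendix~\ref{app:geom}, extracts pieces of each family on which inner products fluctuate much less than their mean distance from $1$. Between two such pieces, the mean distance from $1$ is at least the average of the two internal ones, and the fluctuations remain small in comparison.

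\subsection{Intransitive relevance}

Suppose that under a law $P_0$ the items $X$ and $Y$ are conditionally independent given a latent block $Z$. Draw \emph{siblings} $X'$ and $Y'$ as further conditionally independent copies of $X$ and $Y$. Given a reference probability measure $\nu$ on $\Omega$, set
\[
\omega(t)=\sup_E\bigl[\Pr\{(X,X')\in E\}+\Pr\{(Y,Y')\in E\}\bigr],
\]
where $E\subset\Omega^2$ ranges over sets with $\nu\{y:(x,y)\in E\}\le t$ for every $x$. Thus $\omega(t)$ measures how well an item's sibling can be found in a shortlist of mass $t$.

\begin{proposition}[Mutual retrieval is rare]\label{prop:mutual}
Let $s$ be a shared score of dimension $D\ge2$. Let $\tau:\Omega\to\R$ and $\Omega_0\subset\Omega$ satisfy $\nu\{y\in\Omega_0:s(x,y)>\tau(x)\}\le t$ for every $x$. If $\omega(t)\le\bar\omega$ with $0<\bar\omega<1$, then, for an absolute constant $C_0$,
\[
P_0\bigl\{X,Y\in\Omega_0,\ s(X,Y)>\max\{\tau(X),\tau(Y)\}\bigr\}\le\frac{C_0\log D}{\log(1/\bar\omega)}.
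\]
\end{proposition}

\begin{definition}
A law $P$ is \emph{intransitive} if $P\ll P_0$ for some $(P_0,Z,\nu)$ as above such that $\nu$ has no atoms and $\omega(t)\le ct^a$ for some constants $a,c>0$ and all $t>0$.
\end{definition}

Orthogonality in $\R^4$ is the basic example. Let $Z$ be a random plane, and draw $X$ from $Z$ and $Y$ from $Z^\perp$. Every query in the block matches every document in it. Yet two queries in the block are almost unrelated, because any two vectors lie in some plane.

\begin{theorem}[Shared encoders are ordered dual encoders]\label{thm:main}
Let $P$ be intransitive and $\varepsilon>0$. There are constants $L$ and $C$, depending only on $P$ and $\varepsilon$, such that for all $N$, $w$, $r$, and $D\ge2$,
\begin{align}
Q_s\bigl(L(2r+1)\bigr)&\ge Q_o(r)-\varepsilon,\label{eq:lower}\\
Q_s(D)&\le Q_o(D)+\varepsilon+\frac{C\log D}{\log(N/K)}.\label{eq:upper}
\end{align}
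If $P=P_0$ and $\mu_d=\nu$, the term $\varepsilon$ can be omitted from \eqref{eq:upper}.
\end{theorem}

The bound needs no assumption on margins, norms, or numerical precision. It remains informative for cutoffs as large as $K=N^{0.99}$. Since $\acy(P)-(1-Q_d(r))\le Q_o(r)\le\acy(P)$, it gives an exact limit.

\begin{corollary}[Exact shared quality]\label{cor:limit}
Let $P$ be intransitive, and suppose that $Q_d(r_N)\to1$. If $D_N/r_N\to\infty$ and $D_N=N^{o(1)}$, then $Q_s(D_N)\to\acy(P)$.
\end{corollary}

The loss from sharing is then the least mass of relevant pairs that must be discarded to make relevance acyclic. Appendix~\ref{app:main} proves Proposition~\ref{prop:mutual} and Theorem~\ref{thm:main}.

\section{Results}\label{sec:results}

We apply the theory to three questions. The proofs are in Appendix~\ref{app:results}.

\subsection{Which distributions attain the boundary?}

\begin{corollary}[Bilinear relevance]\label{cor:bilinear}
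Let $M\in\R^{p\times p}$ have rank $\rho\ge4$. Suppose that $X$ has a density on $\R^p$ and that, given $X$, the document $Y$ has a density on the hyperplane $\{y:X^\top My=0\}$. Then $P$ is intransitive, $Q_d(\rho(\rho+1)/2)=1$ for every $N$, and
\[
Q_s(D_N)\to\acy(P)\qquad\text{whenever }D_N\to\infty\text{ and }D_N=N^{o(1)}.
\]
\end{corollary}

Both densities are arbitrary. As a special case, let $X,Y\in\R^4$ have uniformly random orthogonal directions and independent $\chi_4$ lengths. For this \emph{right-angle law}, the proof gives
\begin{equation}\label{eq:right}
Q_d(10)=1,\qquad Q_s(D)\le\frac12+\frac{C\log D}{\log(N/K)},
\end{equation}
with $C$ absolute. The dual encoder is a pair of linear projections of the frozen embedding $x\otimes x$. A shared encoder of any architecture needs dimension $(N/K)^{\varepsilon/C}$ to reach quality $1/2+\varepsilon$. Dimension $O(N/\varepsilon)$ gives quality $1-\varepsilon$ (Appendix~\ref{app:boundary}), so the polynomial scale is the correct one.

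\subsection{What is the worst-case price of sharing?}

\begin{corollary}[The price equals the Bayes error]\label{cor:price}
Fix $r\ge10$ and $\beta\in[0,1/2]$. If $D_N\to\infty$ and $D_N=N^{o(1)}$, then
\[
\sup_P\bigl[Q_d(r)-Q_s(D_N)\bigr]\to\beta,
\]
where the supremum is over all laws with $X\ne Y$ almost surely and $\beta(P)=\beta$. One law on $\R^4\times\R^4$, independent of $N$, attains the limit.
\end{corollary}

The supremum is not restricted to intransitive laws. The largest loss occurs when queries and documents have the same distribution, which is the setting in which sharing appears most natural.

\subsection{Do margins or matched views make sharing safe?}

The dual encoder in Corollary~\ref{cor:bilinear} has a vanishing margin. The same boundary appears at constant margin. Let $P_1$ be a law on pairs from a finite alphabet, with equal marginals of full support, and let $Z$ make its two coordinates conditionally independent. With siblings as above, define the mutual informations
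\[
I=I(X;Y),\qquad J=\max\{I(X;X'),\,I(Y;Y')\}.
\]

\begin{corollary}[Memoryless relevance]\label{cor:memoryless}
Let $P=P_1^{\otimes m}$ and $N=\lceil e^{\kappa m}\rceil$, where $J<\kappa<I$. As $m\to\infty$, a dual encoder of dimension $O(\log N)$ ranks the positive first, with a normalized margin bounded away from zero, with probability tending to one. If $D_N/\log N\to\infty$ and $D_N=N^{o(1)}$, then
\[
Q_s(D_N)\to\sup_j\acy(P_1^{\otimes j}).
\]
There is such a $P_1$, with $J<1.1$ and $I>1.6$, whose two views are conditionally i.i.d.\ given a second latent variable. For this law the limit is $1/2$.
\end{corollary}

Suppose that two views are conditionally i.i.d.\ given $\Lambda$. Then every frozen embedding $\phi$ has equal view covariances and cross-covariance $\operatorname{Cov}(\E[\phi(X)\mid\Lambda])\succeq0$. The approximation gap of \cite{sun} is therefore zero for every $\phi$ and every rank. Corollary~\ref{cor:memoryless} shows that the gap in NDCG@10 can nevertheless tend to $1/2$.

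\section{Discussion and future directions}

For linear heads under Frobenius loss, the skew part of relevance is a cost of sharing \cite{sun}. For unrestricted encoders under intransitive relevance, it is a benefit: $\acy(P)$ can exceed $1/2$ only if $P$ differs from its transpose. What such an encoder loses is the cyclic part of relevance, and reciprocal pairs are the shortest cycles.

Our results concern population quality with independent negatives, and they do not address how an ordering is learned. The constants are large, so the upper bounds are asymptotic statements and give no numerical limit at present corpus sizes. We do not know the optimal dependence on $k$ in Theorem~\ref{thm:geom}. Corollary~\ref{cor:bilinear} fails at rank two, and we leave rank three open.

\section{Conclusion}

In subpolynomial dimension and under intransitive relevance, sharing an encoder amounts to retrieving along one ordering of the items. When dual retrieval is perfect, the best shared quality is the maximum acyclic fraction of the relevance law. Across all laws, the worst-case loss is the Bayes error of identifying an item's role.

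\appendix
\section*{Appendix}
The appendix proves the results in the order in which they were stated, and ends with two boundary cases.

\section{Proof of the Simulation Theorem}\label{app:sim}

The proof uses three familiar devices. We add to a diagonal to obtain a positive semidefinite (PSD) matrix, as in \cite{fm}. We pad vectors to a common norm, as in \cite{bachrach,ns}. We also use the folklore fact that a random ordering keeps half of the arcs of a digraph.

\begin{proof}[Proof of Theorem~\ref{thm:sim}(a)]
First assume $\norm f,\norm g\le1$. The matrix $(4\min\{a,b\}-\one\{a=b\})_{a,b\le L}$ is PSD. Indeed, for $c\in\R^L$ with tail sums $T_j=\sum_{a\ge j}c_a$,
\[
\norm c^2=\sum_j(T_j-T_{j+1})^2\le4\sum_jT_j^2=4\sum_{a,b}\min\{a,b\}\,c_ac_b.
\]
For $z=(f_a,g_a)_{a\le L}$ and $z'=(f_a',g_a')_{a\le L}$ in $\R^{2rL}$, define the symmetric form
\[
S(z,z')=\sum_{a<b}\bigl(\ip{f_a}{g_b'}+\ip{f_a'}{g_b}\bigr).
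\]
Since $|S(z,z)|\le L\norm z^2$, the form $S(z,z')+L\ip z{z'}$ is PSD. Let $z(x)$ contain $(f(x),g(x))$ in slot $\ell(x)$ and zeros elsewhere. With $a=\ell(x)$ and $b=\ell(y)$, put
\[
s(x,y)=4\min\{a,b\}-\one\{a=b\}+\frac{S(z(x),z(y))+L\ip{z(x)}{z(y)}}{4L}.
\]
Taking square roots of the two PSD forms gives $s(x,y)=\ip{F(x)}{F(y)}$ with $F:\Omega\to\R^{L+2rL}$. Directly from the definition,
\[
s(x,y)=4a+\frac{\ip{f(x)}{g(y)}}{4L}\ge4a-\frac14\quad\text{if }b>a,
\qquad s(x,y)\le4a-\frac12\quad\text{if }b\le a.
\]
Using the same tie-breaking priorities for both scores, we obtain $R_{F,F}\le R_{f,g}$ whenever $\ell(X)<\ell(Y)$.

For general $f,g$, replace $f$ by $f/(1+\norm f)$, which changes no ranking. On $\{\norm g>G\}$, reset $g=0$ and $\ell=1$, and then divide $g$ by $G$. A modified item never lies above the level of a query. Hence $R_{F,F}\le R_{f,g}$ still holds when the original levels increase and $\norm{g(Y)}\le G$. Let $G\to\infty$.

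For cosine scoring, identify $\Omega$ with a Borel subset of $[0,1]$. Since $\mu_d$ has no atoms, there is a dyadic partition for which some negative shares the query's cell with probability at most $\varepsilon/3$. Give each cell an independent uniform vector $v\in\{\pm n^{-1/2}\}^n$. We have $\norm{F(x)}^2\le4L$, so we may append
\[
\bigl(4L-\norm{F(x)}^2\bigr)^{1/2}\,e_{\ell(x)}\otimes v(x)\in\R^{Ln}
\]
to $F(x)$. All norms are now equal, and scores across levels are unchanged. A negative at the query's level still scores below $4a-1/4$ unless $\ip{v(x)}{v(y)}\ge1/(16L)$. For distinct cells, Hoeffding's inequality bounds the probability of this event by $e^{-n/(512L^2)}$. Take $n=\lceil512L^2\log(3N/\varepsilon)\rceil$, and choose $G$ with $P\{\norm{g(Y)}>G\}\le\varepsilon/3$. The expected loss is at most $\varepsilon$, so some choice of the vectors achieves it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sim}(b)]
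Give the cells of a dyadic partition independent uniform labels in $\{1,\dots,L/2\}$. For a set $U\subset\Omega$, let $\ell(x)$ be the label of the cell of $x$ plus $(L/2)\one_U(x)$. As the partition is refined, the probability that $X$ and $Y$ share a cell tends to zero. If they lie in distinct cells and on the same side of $U$, then $\ell(X)<\ell(Y)$ with probability $1/2-1/L$ over the labels. Taking $U=\emptyset$ and averaging part (a) gives the first bound.

Next choose $U$ with $\mu_d(U)-\mu_q(U)=\operatorname{TV}(\mu_q,\mu_d)$. In the limit of fine partitions, the probability that $\ell(X)\ge\ell(Y)$ is at most
\[
P\{X\in U,\,Y\notin U\}+\tfrac12P\{\one_U(X)=\one_U(Y)\}+\frac1L
=\frac{1-\mu_d(U)+\mu_q(U)}2+\frac1L=\beta(P)+\frac1L.
\]
Averaging part (a) again gives the second bound.
\end{proof}

\section{Geometry and Proof of the Cross-Pair Theorem}\label{app:geom}

Fix $D\ge100$ and $k\ge8$, and write $h(x)=\norm x^2-1$. The symbol $\E_T$ denotes the uniform average over a family $T$. We use two standard packing bounds of Rankin type \cite{rankin}.

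\begin{lemma}\label{lem:pack}
Let $z_1,\dots,z_n\in\R^D$.
(i) If $\ip{z_i}{z_j}<0$ for all $i\ne j$, then $n\le D+1$.
(ii) If $\norm{z_i}^2\ge b>0$ for all $i$ and $\ip{z_i}{z_j}\le b/(2D)$ for all $i\ne j$, then $n\le4D$.
\end{lemma}

\begin{proof}
Part (i) is Rankin's bound. For (ii), let $t_{ij}$ be the inner products of the normalized vectors, and put $\alpha=1/(2D)$. The quantity $(t_{ij}+1)(t_{ij}-\alpha)$ is at most $0$ off the diagonal and at most $2$ on it. Also $\sum t_{ij}\ge0$ and $\sum t_{ij}^2\ge n^2/D$, since $(t_{ij})$ is PSD with trace $n$ and rank at most $D$. Summing gives $n^2/D-\alpha n^2\le2n$.
\end{proof}

\subsection{Quiet families}

Call a nonempty family $G$ \emph{quiet} if there is a center $m\in\R^D$ with $u=1-\norm m^2>0$ such that, with $\Sigma=\E_G(x-m)(x-m)^\top$,
\begin{equation}\label{eq:quiet}
\max_{x\in G}|\ip{x-m}m|\le\frac uk,\qquad
\norm\Sigma_{\rm op}\le\frac{5u}k,\qquad
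\norm\Sigma_F^2\le\frac{60u^2}k.
\end{equation}
The center need not be the mean of $G$.

\begin{lemma}\label{lem:cross}
If $G$ and $G'$ are quiet, at most a fraction $1040/k$ of the pairs $(a,b)\in G\times G'$ satisfy $\ip ab\ge1$.
\end{lemma}

\begin{proof}
Use primes for the quantities attached to $G'$. Write $a=m+\xi$, $b=m'+\zeta$, $\Delta=m'-m$, and $V=u+u'+\norm\Delta^2$. Then $1-\ip m{m'}=V/2$, and
\[
\ip ab-1=-\frac V2+\ip\xi m+\ip\zeta{m'}+\ip\xi\Delta-\ip\zeta\Delta+\ip\xi\zeta.
\]
We have $\ip\xi m+\ip\zeta{m'}\le V/k\le V/8$. Thus $\ip ab\ge1$ forces one of the last three terms to be at least $V/8$. For independent uniform $a$ and $b$, their second moments sum to at most
\[
\frac{5(u+u')\norm\Delta^2}k+\tr(\Sigma\Sigma')\le\frac{5V^2}{4k}+\frac{60uu'}k\le\frac{65V^2}{4k}.
\]
Markov's inequality gives the bound $64\cdot65/(4k)=1040/k$.
\end{proof}

\subsection{Finding a quiet family}

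\begin{lemma}\label{lem:find}
Let $v\in\R^D$ have $h:=h(v)>0$. Let $S$ be a separated family with $|S|\ge D^{14k}$, all of whose members satisfy $\ip xv\ge1$ and $h/(2D)\le h(x)\le2Dh$. Then $S$ has a quiet subfamily.
\end{lemma}

\begin{proof}
For nonempty $T\subset S$, let $m_T=\E_Tx$ and $u_T=1-\norm{m_T}^2$. Since $\ip{m_T}v\ge1$,
\begin{equation}\label{eq:uupper}
u_T\le1-\norm v^{-2}\le h.
\end{equation}
For $x\in T$, put $\xi_x=x-m_T$ and $a_x=\ip{\xi_x}{m_T}$, so that $\E_Ta_x=0$. Expanding $\ip xy$ and using separation gives
\begin{equation}\label{eq:centered}
\ip{\xi_x}{\xi_y}<u_T-a_x-a_y\quad(x\ne y),\qquad
\norm{\xi_x}^2=h(x)+u_T-2a_x.
\end{equation}
Separation also gives $\ip x{m_T}\le1+h(x)/|T|$. Hence
\begin{equation}\label{eq:aupper}
a_x\le u_T+h/D^3\qquad\text{whenever }|T|\ge D^5.
\end{equation}

\emph{Step 1: the mean of a large subfamily stays away from the unit sphere.} We claim that
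\begin{equation}\label{eq:ulower}
u_T>h/D^3\qquad\text{whenever }|T|\ge D^5.
\end{equation}
Put $\eta=h/D^3$ and suppose that $u_T\le\eta$. By \eqref{eq:aupper}, $a_x\le2\eta$. Averaging \eqref{eq:aupper} gives $u_T\ge-\eta$. Markov's inequality for $2\eta-a_x$ shows that at least half of $T$ satisfies $a_x\ge-2\eta$. On this half, \eqref{eq:centered} gives
\[
\norm{\xi_x}^2\ge\frac h{2D}-5\eta\ge\frac h{4D},\qquad
\ip{\xi_x}{\xi_y}<5\eta\le\frac h{8D^2}\quad(x\ne y).
\]
Lemma~\ref{lem:pack}(ii) yields $|T|\le8D$, a contradiction.

\emph{Step 2: an extremal subfamily.} Among subfamilies of $S$ with at least $D^5$ members, choose $T$ to minimize $u_T|T|^{-1/k}$. From now on, $m$, $u$, $\xi_x$, and $a_x$ refer to this $T$. Comparing $T$ with $S$ through \eqref{eq:uupper} and \eqref{eq:ulower} gives
\[
|T|\ge D^{-3k}|S|\ge D^{11k}.
\]
If $T'\subset T$ has $|T'|=\theta|T|\ge D^5$, minimality gives $u_{T'}\ge\theta^{1/k}u$. Therefore
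\begin{equation}\label{eq:stable}
2\E_{T'}a_x+\norm{\E_{T'}\xi_x}^2=u-u_{T'}\le\frac uk\log\frac1\theta.
\end{equation}
Consider $T'=\{x\in T:a_x>0\}$. If $|T'|\ge D^5$, then \eqref{eq:stable} and $\theta\log(1/\theta)\le1/e$ give $\E_T(a_x)_+\le u/(2ek)$. Otherwise we use $a_x\le2u$, which follows from \eqref{eq:aupper} and \eqref{eq:ulower}, to get $\E_T(a_x)_+\le2uD^5/|T|\le u/(2ek)$. Since $a_x$ has mean zero, $\E_T|a_x|\le u/(ek)$. Thus
\[
G=\{x\in T:|a_x|\le u/k\}
\]
has $|G|\ge|T|/2$. We show that $G$ is quiet with center $m$. The first condition in \eqref{eq:quiet} holds by definition. On $G$, \eqref{eq:centered} and \eqref{eq:ulower} give
\begin{equation}\label{eq:onG}
\ip{\xi_x}{\xi_y}\le2u\quad(x\ne y),\qquad\norm{\xi_x}^2\le2D^4u+2u\le D^5u.
\end{equation}

\emph{Step 3: the operator norm.} Fix a unit vector $n$ and $z\ge0$, and let $G_z=\{x\in G:\ip{\xi_x}n>\sqrt{zu/k}\}$. If $|G_z|\ge D^5$, then \eqref{eq:stable} gives $z-2\le\log(|T|/|G_z|)$. The same argument applies to $-n$. For uniform $x\in G$, it follows that
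\[
\Pr\bigl\{k\ip{\xi_x}n^2/u>z\bigr\}\le\min\{1,4e^{2-z}\}+4D^5/|T|.
\]
By \eqref{eq:onG}, this probability is zero for $z\ge kD^5$. Integration over $z$ gives
\[
\frac ku\,n^\top\Sigma n\le3+\log4+\frac{4kD^{10}}{|T|}\le5.
\]
Hence $\lambda:=\norm\Sigma_{\rm op}\le5u/k$.

\emph{Step 4: the Frobenius norm.} Let $\xi,\xi'$ be independent and uniform on $(\xi_x)_{x\in G}$. Put $\Gamma=\ip\xi{\xi'}$ and $j=2k+1$. The odd moment $\E\Gamma^j=\norm{\E\xi^{\otimes j}}^2$ is nonnegative. Using \eqref{eq:onG} and $|G|\ge D^{5j}$, we find
\[
\E|\Gamma|^j\le2\E\Gamma_+^j\le2\Bigl[(2u)^j+\frac{(D^5u)^j}{|G|}\Bigr]\le(3u)^j.
\]
In particular, $\E\Gamma^{2k}\le(3u)^{2k}$.

We bound this moment from below by a dimension-free form of the tensor argument behind the inequalities of Welch \cite{welch} and Sidelnikov. Put $\sigma^2=\norm\Sigma_F^2$ and $c_k=(2k-1)!!$, and let $\gamma,\gamma'$ be independent $\mathcal N(0,\Sigma)$ vectors. Since $\E\,\xi^\top\Sigma\xi=\sigma^2$, Jensen's inequality gives
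\[
\ip{\E\xi^{\otimes2k}}{\E\gamma^{\otimes2k}}=c_k\,\E(\xi^\top\Sigma\xi)^k\ge c_k\sigma^{2k}.
\]
Also $\norm{\E\gamma^{\otimes2k}}^2=\E\ip\gamma{\gamma'}^{2k}=c_k\E W^k$, where $W=\gamma^\top\Sigma\gamma=\sum_i\lambda_i^2g_i^2$. Here the $\lambda_i$ are the eigenvalues of $\Sigma$ and the $g_i$ are independent standard normals. We have $\E W=\sigma^2$, and Gaussian integration by parts gives, for $l\ge1$,
\[
\E W^{l+1}=\sum_i\lambda_i^2\,\E\bigl[W^l+2l\lambda_i^2g_i^2W^{l-1}\bigr]\le(\sigma^2+2l\lambda^2)\,\E W^l.
\]
Thus $\E W^k\le(\sigma^2+2k\lambda^2)^k$. As $\norm{\E\xi^{\otimes2k}}^2=\E\Gamma^{2k}$, Cauchy--Schwarz yields
\[
c_k\sigma^{4k}\le(3u)^{2k}(\sigma^2+2k\lambda^2)^k.
\]
Take $k$th roots, and use $c_k\ge k!\ge(k/3)^k$ and $\lambda\le5u/k$. The number $q=k\sigma^2/u^2$ then satisfies $q^2\le27(q+50)$, so $q<60$. This is the last condition in \eqref{eq:quiet}.
\end{proof}

\subsection{Counting cross pairs}

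\begin{proof}[Proof of Theorem~\ref{thm:geom}]
Join $a\in A$ to $b\in B$ when $\ip ab\ge1$. We first remove edges between different scales.

Fix a vertex $v$ that has a neighbor, so $v\ne0$. Write each neighbor as $x=t_xv/\norm v+z_x$ with $z_x\perp v$. Then $t_x\ge1/\norm v$, and distinct neighbors satisfy $\ip{z_x}{z_y}<1-t_xt_y$. By Lemma~\ref{lem:pack}(i), at most $D+1$ neighbors have $t_x\ge1$. If $h(v)\le0$, these are all the neighbors of $v$. If $h(v)>0$, the neighbors with $t_x<1$ and $h(x)>2Dh(v)$ satisfy
\[
\norm{z_x}^2>h(x)>2Dh(v),\qquad\ip{z_x}{z_y}<1-\norm v^{-2}\le h(v).
\]
By Lemma~\ref{lem:pack}(ii), there are at most $4D$ of them. After deleting at most $6D(|A|+|B|)$ edges, we may therefore assume that every edge has $h(a),h(b)>0$ and $1/(2D)\le h(a)/h(b)\le2D$.

Remove disjoint quiet subfamilies from $A$ until the remainder $A_0$ contains none, and define $B_0$ in the same way. By Lemma~\ref{lem:find}, each $b\in B$ has fewer than $D^{14k}$ remaining edges to $A_0$. Likewise, each $a\in A$ has fewer than $D^{14k}$ remaining edges to $B_0$. Every other edge joins two quiet families, and Lemma~\ref{lem:cross} bounds the number of those by $1040|A||B|/k$. Since $6D\le D^{14k}$, the theorem follows.
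\end{proof}

\section{Proof of the Ordering Theorem}\label{app:main}

\begin{proof}[Proof of Proposition~\ref{prop:mutual}]
Padding with zeros and enlarging $C_0$, we may assume $D\ge100$. Put
\[
k=\Bigl\lfloor\frac{\log(1/\bar\omega)}{31\log D}\Bigr\rfloor,\qquad n=D^{15k}.
\]
We may assume $k\ge8$, since otherwise the claim is trivial for $C_0\ge248$.

Draw $Z$, and then draw $X_1,\dots,X_n$ and $Y_1,\dots,Y_n$ independently from the two conditional laws. Each $(X_i,Y_j)$ has law $P_0$. The probability in question is therefore the expected fraction of these $n^2$ pairs that are mutual and lie in $\Omega_0^2$. Let $E=\{(x,y):y\in\Omega_0,\ s(x,y)>\tau(x)\}$. With probability at least $1-n^2\bar\omega\ge1-D^{-k}$, no pair $(X_i,X_j)$ or $(Y_i,Y_j)$ with $i\ne j$ belongs to $E$. Work on this event, and discard the sample points outside $\Omega_0$.

Increase all thresholds by a positive amount small enough that every mutual pair in the sample stays mutual. Two points on the same side now satisfy $s(x,x')<\min\{\tau(x),\tau(x')\}$. By Lemma~\ref{lem:pack}(i), each side has at most $D+1$ points with $\tau\le0$. They belong to at most $2n(D+1)$ cross pairs. Map each remaining point to $F(x)/\sqrt{\tau(x)}$. A geometric mean lies between the minimum and the maximum, so both sides become separated families and mutual pairs have inner product at least $1$. By Theorem~\ref{thm:geom}, the probability in question is at most
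\[
D^{-k}+\frac{2(D+1)}n+\frac{4D^{14k}}n+\frac{1040}k\le\frac{1041}k.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $b$ with $P\{dP/dP_0>b\}\le\varepsilon/2$. Then
\begin{equation}\label{eq:change}
P(E)\le bP_0(E)+\varepsilon/2\qquad\text{for every set }E.
\end{equation}

\emph{Lower bound.} Fix $f$, $g$, and $\ell:\Omega\to\R$. Identify $\Omega$ with a Borel subset of $[0,1]$, and order it lexicographically by $(\ell(x),x)$. Since $\nu$ has no atoms, $H(x)=\nu\{y:y\preceq x\}$ is uniform on $[0,1]$ under $\nu$. The map $\ell'=\max\{1,\lceil LH\rceil\}$ thus has $L$ level sets, each of $\nu$-measure $1/L$. Moreover, $\ell(x)<\ell(y)$ implies $\ell'(x)\le\ell'(y)$.

Let $p_j(Z)$ and $q_j(Z)$ be the conditional probabilities, under $P_0$, that $\ell'(X)=j$ and that $\ell'(Y)=j$. Applying the definition of $\omega$ to the set $\{\ell'(x)=\ell'(y)\}$ gives
\[
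P_0\{\ell'(X)=\ell'(Y)\}=\E\sum_jp_jq_j\le\E\sum_j(p_j^2+q_j^2)\le\omega(1/L)\le cL^{-a}.
\]
Choose $L$ with $bcL^{-a}\le\varepsilon/2$; this choice does not depend on $\ell$. By \eqref{eq:change}, replacing $\ell$ by $\ell'$ loses at most $\varepsilon$. Theorem~\ref{thm:sim}(a) now proves \eqref{eq:lower}.

\emph{Upper bound.} Taking $E=\Omega\times U$ with $\nu(U)=0$ in the definition of $\omega$ shows that $P_0\{Y\in U\}=0$. Hence $\mu_d$ has a density $\varphi$ with respect to $\nu$, and $\varphi(Y)>0$ almost surely under $P$. Choose $\delta>0$ such that
\[
P\{0<\varphi(X)<\delta\}+P\{\varphi(Y)<\delta\}\le\varepsilon/2,
\]
and put $\Omega_0=\{\varphi\ge\delta\}$.

Fix $F$, set $t=\sqrt{K/N}$, and define $\tau$ by \eqref{eq:tau}. Let $\ell=\arctan\tau$ on $\{\varphi>0\}$, and let $\ell=-2$ elsewhere. Suppose that $s(X,Y)>\tau(X)$ and $\ell(X)\ge\ell(Y)$. Then, almost surely, $\varphi(X)>0$ and $(X,Y)$ is mutual. Combining \eqref{eq:cut} and \eqref{eq:change} gives
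\[
\E\,w(R_{F,F})\le\E\bigl[w(R_{F,F})\one\{\ell(X)<\ell(Y)\}\bigr]+\sqrt{K/N}+\varepsilon+b\,P_0\{X,Y\in\Omega_0,\ (X,Y)\text{ mutual}\}.
\]
The first term is at most $Q_o(D)$. For every $x$, we have $\nu\{y\in\Omega_0:s(x,y)>\tau(x)\}\le t/\delta$. Once $N/K$ exceeds a constant depending on $a$, $c$, and $\delta$, we also have $\omega(t/\delta)\le(K/N)^{a/4}$. Proposition~\ref{prop:mutual} then gives \eqref{eq:upper}. Smaller values of $N/K$ are covered by enlarging $C$. If $P=P_0$ and $\mu_d=\nu$, take $b=\delta=1$, and both losses of $\varepsilon/2$ disappear.
\end{proof}

\section{Proofs for the Retrieval Models}\label{app:results}

\begin{proof}[Proof of Corollary~\ref{cor:bilinear}]
Choose invertible matrices $A,B$ with $x^\top My=\ip{(Ax)_1}{(By)_1}$, where the subscript denotes the first $\rho$ coordinates. Let $Z$ be a uniformly random two-dimensional subspace of $\R^\rho$. Given $Z$, draw $\xi,\eta\in\R^p$ as follows, making all choices independently. The direction of $\xi_1$ is uniform in $Z$, and the direction of $\eta_1$ is uniform in $Z^\perp$. Both lengths have the $\chi_\rho$ law, and all other coordinates are standard normal. Let $P_0$ be the law of $(A^{-1}\xi,B^{-1}\eta)$.

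By rotation invariance, each of $\xi$ and $\eta$ is standard Gaussian. Given $\xi$, the direction of $\eta_1$ is uniform in $\xi_1^\perp$. So under $P_0$ the query has a positive density, and the document has an almost everywhere positive conditional density on the required hyperplane. Hence $P\ll P_0$. Take $\nu=\mathcal N(0,vI)$, with $v$ large enough that both marginals of $P_0$ are at most a constant multiple of $\nu$.

The angle $\theta$ between two independent uniform directions in $\R^j$, $j\ge2$, has density proportional to $\sin^{j-2}\theta$. Sibling directions have this angle law with $j=2$ or $j=\rho-2\ge2$. Independent items have it with $j=\rho$. All of these joint laws are invariant under $O(\rho)$, so each is determined by its angle law. The likelihood ratio of a sibling pair against an independent pair is therefore at most a constant times $\sin^{2-\rho}\theta$. Its moment of order $\rho/(\rho-1)$ is finite, because
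\[
\int_0^\pi(\sin\theta)^{-(\rho-2)/(\rho-1)}\,d\theta<\infty.
\]
Every set $E$ in the definition of $\omega(t)$ has $(\nu\otimes\nu)(E)\le t$. H\"older's inequality gives $\omega(t)\le ct^{1/\rho}$, so $P$ is intransitive.

Let $f(x)=-(Ax)_1^{\otimes2}$ and $g(y)=(By)_1^{\otimes2}$. These lie in the space of symmetric tensors, of dimension $\rho(\rho+1)/2$, and they give the score $-(x^\top My)^2$. The positive scores zero. Since $\mu_d\ll\nu$, every negative scores below zero almost surely. Thus the dual quality is $1$, and Corollary~\ref{cor:limit} gives the limit. For $M=I_4$ and $A=B=I_4$, the law $P_0$ is the right-angle law, and we may take $\nu=\mu_d$. It is exchangeable, so \eqref{eq:right} follows from Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:price}]
Theorem~\ref{thm:sim}(b) bounds the supremum by $\beta+1/L$ for any even $L$ with $L(2r+1)\le D_N$, and we may let $L\to\infty$.

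Conversely, let $X,Y\in\R^4$ have uniformly random orthogonal directions, and choose their lengths independently of the directions. With probability $2\beta$, the two lengths are independent and uniform on $[1,2]$. Otherwise they are independent and uniform on $[2,3]$ and $[3,4]$, respectively. Then $\operatorname{TV}(\mu_q,\mu_d)=1-2\beta$. The first component is exchangeable, so $\acy(P)\le\beta+(1-2\beta)=1-\beta$. Corollary~\ref{cor:bilinear} gives $Q_d(r)=1$ and $\lim Q_s(D_N)\le1-\beta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:memoryless}]
Let $\mu$ be the common marginal of $P_1$.

\emph{The dual encoder.} Fix $\delta>0$ with $\kappa<I-3\delta$. Put $\psi(a,b)=\log[P_1(a,b)/(\mu(a)\mu(b))]$ on the support of $P_1$, and put $\psi=\log\delta$ elsewhere. The score $\sum_{i\le m}\psi(x_i,y_i)$ is the inner product of concatenated rows of $\psi$ with concatenated indicator vectors. These have dimension $O(m)$ and norm $O(\sqrt m)$. By the law of large numbers, the positive scores at least $m(I-\delta)$ with probability tending to one. For every $a$, we have $\sum_b\mu(b)e^{\psi(a,b)}\le1+\delta$. By Markov's inequality, the probability that some negative reaches $m(I-2\delta)$ is at most $Ne^{-m(I-3\delta)}\to0$. The score gap $\delta m$ is a constant normalized margin.

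\emph{The shared lower bound.} Fix $j$ and an optimal ordering for $P_1^{\otimes j}$, and apply it to the first $j$ coordinates. Its number of levels does not depend on $m$. Theorem~\ref{thm:sim}(a) gives $\liminf Q_s(D_N)\ge\acy(P_1^{\otimes j})$.

\emph{The shared upper bound.} Take $P_0=P$, $\nu=\mu^{\otimes m}$, and independent copies of $Z$ across coordinates. Fix $J<J'<\kappa'<\kappa$ and set $t=e^{-\kappa'm}$. For $\alpha>1$ close enough to $1$, both one-letter sibling laws have order-$\alpha$ R\'enyi divergence at most $J'$ from $\mu\otimes\mu$. H\"older's inequality gives
\[
\omega(t)\le2\bigl(te^{mJ'}\bigr)^{(\alpha-1)/\alpha},
\]
which is exponentially small in $m$. By \eqref{eq:cut} and Proposition~\ref{prop:mutual} with $\Omega_0=\Omega$,
\[
Q_s(D_N)\le\acy(P_1^{\otimes m})+Ke^{-(\kappa-\kappa')m}+O\Bigl(\frac{\log D_N}m\Bigr).
\]
The last two terms vanish, which proves the limit.

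\emph{A matched-view example.} Equip $\mathbb F_5^4$ with a nondegenerate alternating form, and let the alphabet be its $156$ projective points. Each point is orthogonal to $31$ points, including itself, and each projective line has $6$ points. Draw a uniformly random totally isotropic line $\Lambda$, and let $X,Y$ be independent uniform points on it. Then $X=Y$ with probability $1/6$. Otherwise $(X,Y)$ is uniform on the ordered pairs of distinct orthogonal points. The marginals are uniform and the support has product measure $31/156$, so $I\ge\log(156/31)>1.6$.

The same law has a second description. With probability $1/6$, let $Z$ be a uniform point and set $X=Y=Z$. Otherwise let $Z$ be a uniform line that is not totally isotropic, and draw $X$ from $Z$ and $Y$ from the disjoint line $Z^\perp$, independently and uniformly. By Witt's theorem, the symplectic group is transitive on ordered pairs of distinct orthogonal points, and on ordered pairs of non-orthogonal points. The first fact shows that this procedure yields $P_1$.

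Under this $Z$, two siblings on either side coincide with probability $1/6+5/36=11/36$. Otherwise they are uniform on the non-orthogonal pairs, a set of product measure $125/156$. Therefore
\[
J=\frac{11}{36}\log\frac{143}3+\frac{25}{36}\log\frac{13}{15}<1.1.
\]
Finally, exchangeability gives $\acy(P_1^{\otimes j})=(1-6^{-j})/2$, whose supremum is $1/2$.
\end{proof}

\section{Boundary cases}\label{app:boundary}

\paragraph{Polynomial dimension removes the ceiling.}
Under the right-angle law, split $\R^4$ into $L$ color classes of equal $\mu_d$-measure. Let $c(x)$ be the color of $x$, and let $\phi(x)=x^{\otimes2}/\norm x^2$. The score
\[
s(x,y)=\bigl(L\,\one\{c(x)=c(y)\}-1\bigr)\ip{\phi(x)}{\phi(y)}
\]
is a product of PSD kernels and has rank at most $10L$. The positive scores zero, and every negative whose color differs from the query's scores below zero almost surely. Hence $Q_s(10L)\ge1-N/L$.

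\paragraph{Intransitivity cannot be dropped.}
Let $M$ be a nonzero skew-symmetric $2\times2$ matrix, so that $x^\top My=0$ means that $x$ and $y$ are parallel. Let $X$ and $Y$ be independent Gaussian points on a uniformly random line through the origin. The law is exchangeable, so $\acy(P)=1/2$. Nevertheless, the three-dimensional shared encoder $x\mapsto x^{\otimes2}/\norm x^2$ has quality $1$ for every $N$. Here relevance is an equivalence relation, and every relevant pair is mutual.

\end{document}
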